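\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ms}{\mathsf{s}}
\newcommand{\mt}{\mathsf{t}}
\newcommand{\mh}{\mathsf{h}}
\newcommand{\mg}{\mathsf{g}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\gsd}{gsd}
\DeclareMathOperator{\Dep}{Dep}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{Lower bounds for the singularity degree of generic frameworks\\
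with $k$ redundant edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Wolkowicz bound by $k$ the singularity degree of a generic framework
on a Laman graph plus $k$ edges in $\R^2$, or on a maximal planar graph plus
$k$ edges in $\R^3$. We show that these bounds can be improved by at most a
factor of two asymptotically. In both classes, and for every $k$, we construct
a generic framework of singularity degree at least $k/2-O(k^{3/4})$. We then
show that the graphs which reach this value are hard to recognize. In every
fixed dimension $d\ge2$, given a minimally rigid graph plus $k$ edges, it is
$\exists\R$-hard, and hence NP-hard, to tell whether some generic framework has
singularity degree at least $k/2-O(k^{3/4})$ or every generic framework has
singularity degree one. So if $\mathrm{P}\ne\mathrm{NP}$, every upper bound
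computable from the graph in polynomial time is at least $(1/2-\epsilon)k$ on
infinitely many graphs for which the true value is one.
\end{abstract}

\noindent\textbf{Keywords:} singularity degree, facial reduction, generic
framework, Laman graph, Euclidean distance matrix completion.

\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a graph and let $p:V\to\R^d$. The Euclidean distance matrix
(EDM) completion problem of the framework $(G,p)$ is the conic feasibility
problem
\begin{equation}\label{eq:edm}
\text{find } X\succeq0 \text{ such that } X\one=0,\quad
X_{aa}+X_{bb}-2X_{ab}=\|p_a-p_b\|^2\quad(ab\in E).
\end{equation}
Its \emph{singularity degree} $\sd(G,p)$ is the least number of facial
reduction steps \cite{BW} that lead from the cone of centered positive
semidefinite (PSD) matrices to the minimal face containing the feasible set.
This number gives the exponent $2^{-\sd}$ in Sturm's error bound \cite{Sturm}.
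It also counts the steps needed to expose the face that contains the squared
edge lengths in the linear image of the cone \cite{DPW,WW}.

A configuration is \emph{generic} if its coordinates are algebraically
independent over $\mathbb{Q}$. We write $\gsd_d(G)$ for the largest value of
$\sd(G,p)$ over generic $p:V\to\R^d$. We say that $G$ has \emph{excess $k$ in
$\R^d$} if it is obtained by adding $k$ edges to a graph that is generically
minimally rigid in $\R^d$. For $d=2$ this means a Laman graph plus $k$ edges.
Our starting point is the following result, stated in this notation.

\begin{theorem}[{Wang and Wolkowicz \cite[Sections 4.2 and 4.3]{WW}}]
\label{thm:ww}
If $G$ is a Laman graph plus $k$ edges, then $\gsd_2(G)\le k$. If $G$ is a
maximal planar graph plus $k$ edges, then $\gsd_3(G)\le k$.
\end{theorem}

Wang and Wolkowicz leave open whether the value can exceed one. It cannot for
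chordal graphs \cite{DPW}, or for generic frameworks that are universally rigid
\cite{GT}. The examples of higher singularity degree of Connelly and Gortler
\cite{CG} and of Tanigawa \cite{Tan} use points in special position. We ask how
much of the bound $k$ is really needed, and we show that asymptotically at
least half of it is.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that for all $d\ge2$ and $k\ge1$ some
graph $H$ of excess $k$ in $\R^d$ satisfies
\[
\gsd_d(H)\ \ge\ \frac k2-Ck^{3/4}.
\]
For $d=2$ the graph $H$ is a Laman graph plus $k$ edges, and for $d=3$ it is a
maximal planar graph plus $k$ edges.
\end{theorem}

One might still hope to replace $k$ by a finer graph invariant which is small
whenever $\gsd_d$ is small. There is a precedent: for PSD completion with
arbitrary feasible data, the singularity degree is always at most one exactly
when the graph is chordal \cite{Tan}. Our second result shows that no efficient
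test of this kind is to be expected for generic frameworks. Here $\exists\R$ is
the complexity class of the existential theory of the reals, which contains NP;
see \cite{SCM}.

\begin{theorem}\label{thm:hard}
For every fixed $d\ge2$ there is a constant $C_d$ such that the following
promise problem is $\exists\R$-hard. The input is a graph $H$ of excess $k$ in
$\R^d$, and the two cases to be distinguished are
\begin{enumerate}
\item[\rm(yes)] $\gsd_d(H)\ge k/2-C_dk^{3/4}\ge2$;
\item[\rm(no)] $\sd(H,p)=1$ for every generic $p:V(H)\to\R^d$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hard}
Assume $\mathrm{P}\ne\mathrm{NP}$, and fix $d\ge2$ and $\epsilon>0$. Let $F$ be
computable in polynomial time, with $F(H)\ge\gsd_d(H)$ for all graphs $H$ that
are generically rigid in $\R^d$. Then infinitely many such graphs satisfy
$\gsd_d(H)=1$ and $F(H)\ge(1/2-\epsilon)k$, where $k$ is the excess of $H$.
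\end{corollary}

Theorem~\ref{thm:hard} concerns a graph parameter. It does not settle the
complexity of computing the singularity degree of one given semidefinite
system, for which see \cite{Pat}. It also differs from the result of Hu
\cite{Hu} that finding a \emph{longest} facial reduction sequence is NP-hard.

As in \cite{CG,Tan}, our examples are chains in which each step of facial
reduction supplies a relation that the next step needs. Two further
ingredients give Theorem~\ref{thm:lower}. The first is the identity
\eqref{eq:phi}, which passes from one step to the next for all values of the
parameters, so that no special position is required. The second is a schedule
that lets about $L^4$ steps share $O(L^3)$ auxiliary edges. Each step then
costs only two units of excess.

\section{Background: frameworks and facial reduction}

\subsection{Notation}

We identify a vertex $a\in V$ with the corresponding unit vector of $\R^V$. For
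a symmetric matrix $Q$ and $x,y\in\R^V$ we write $Q(x,y)=x^TQy$ and
$x\circ y=\frac12(xy^T+yx^T)$, so that $\ip{x\circ y}{Q}=Q(x,y)$. The space
$\Ss(G)$ consists of the symmetric matrices that vanish at all pairs of
distinct nonadjacent vertices. For a map $u$ from $V$ to a Euclidean space,
$\Gram(u)$ is its Gram matrix and
\[
\Dep(u)=\Big\{x\in\R^V:\sum_a x_au_a=0\Big\}.
\]
A direction is \emph{fresh} if it is orthogonal to all vectors used so far; we
enlarge the ambient space as needed. We often use that a generic configuration
can be extended to a larger generic one, with the new coordinates in any
prescribed nonempty open set.

\subsection{Facial reduction}

A framework $(G,q)$, in any dimension, is \emph{equivalent} to $(G,p)$ if it
has the same edge lengths. The solutions of \eqref{eq:edm} are the centered
Gram matrices of the equivalent frameworks. The space of \emph{forced
dependencies} is
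\[
N(G,p)=\{x\in\one^\perp: x\in\Dep(q)\text{ for every }(G,q)
\text{ equivalent to }(G,p)\}.
\]
The minimal face of \eqref{eq:edm} consists of the centered PSD matrices with
range in $N(G,p)^\perp$.

\begin{definition}
Let $N\subseteq\R^V$ be a subspace. A \emph{reducing sequence of length $s$}
for $(G,N)$ consists of matrices $\Omega_1,\dots,\Omega_s\in\Ss(G)$ and
subspaces $\R^V=U_0\supseteq\dots\supseteq U_s=N^\perp$ such that $\Omega_j$ is
PSD on $U_{j-1}$ and
\[
U_j=\{f\in U_{j-1}:\Omega_j(f,f)=0\},\qquad j=1,\dots,s.
\]
\end{definition}

The exposing vectors in a facial reduction of \eqref{eq:edm} are weighted
Laplacians of $G$, and they form a reducing sequence for $(G,N(G,p))$; see
\cite{CG,WW}. The $j$th face consists of the centered PSD matrices with range
in $U_j$. Hence there is a reducing sequence of length $\sd(G,p)$.

A framework is \emph{universally rigid} if every equivalent framework is
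congruent to it.

\begin{theorem}[Gortler and Thurston \cite{GT}]\label{thm:gt}
A generic universally rigid framework in $\R^d$ with at least $d+2$ vertices
has a PSD equilibrium stress matrix of rank $|V|-d-1$. Consequently its
singularity degree is one.
\end{theorem}

\section{Singularity degree and vector configurations}

We use the standard passage between cone frameworks and configurations of
vectors; see, e.g., \cite{CW}. It reduces our problem in every dimension to one
about vectors in $\R^2$.

\begin{definition}
Let $v:V\to\R^m$. A \emph{lift} of $(G,v)$ is a map $u$ from $V$ to a Euclidean
space such that $\Gram(u)-\Gram(v)$ vanishes on the diagonal and on the edges
of $G$. A symmetric matrix $Q$ is \emph{admissible} for $(G,v)$ if it vanishes
on the diagonal and on the edges, and $Qx=0$ for every $x\in\Dep(v)$ such that
the principal submatrix of $Q$ on the support of $x$ is zero.
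\end{definition}

\begin{definition}\label{def:deep}
Let $v:V\to\R^2$, and let $N\subseteq\Dep(v)$ be a subspace. We say that
$(G,v)$ is \emph{$T$-deep with space $N$} if
\begin{enumerate}
\item[(D1)] $QN=0$ for every admissible $Q$;
\item[(D2)] $(G,v)$ has a lift $u$ with $\Dep(u)=N$;
\item[(D3)] every reducing sequence for $(G,N)$ has length at least $T$.
\end{enumerate}
\end{definition}

Being $T$-deep is preserved when each $v_a$ is multiplied by a nonzero scalar.
Indeed, if $D$ is the diagonal matrix of these scalars, we rescale $u$ in the
same way and replace $N,Q,\Omega_j,U_j$ by
$D^{-1}N$, $DQD$, $D^{-1}\Omega_jD^{-1}$, $DU_j$.

\subsection{Connection to frameworks}

\begin{lemma}\label{lem:transfer}
Let $d\ge2$, let $G$ be an induced subgraph of $H$, and let $O$ be a clique of
$d-1$ further vertices of $H$, each adjacent to all of $V(G)$. Let
$v:V(H)\to\R^{d+1}$ be generic, and let $\bar v_a$ be the orthogonal projection
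of $v_a$ onto the plane $v(O)^\perp$. Suppose that $(G,\bar v)$ is $T$-deep
with space $N$, and that $(H,v)$ has a lift $u$ such that
\begin{equation}\label{eq:restrict}
x|_{V(G)}\in N\quad\text{for all }x\in\Dep(u).
\end{equation}
Then $\gsd_d(H)\ge T$.
\end{lemma}

\begin{proof}
After rescaling we have $v_a=(p_a,1)$, where $p:V(H)\to\R^d$ is generic. We
claim that the restrictions of the vectors of $N(H,p)$ to $V(G)$ form exactly
$N$. The framework $(H,u)$ is equivalent to $(H,p)$, so
$N(H,p)\subseteq\Dep(u)$. With \eqref{eq:restrict} this gives one inclusion.

For the other, let $(H,q)$ be equivalent to $(H,p)$, and put
\[
Q_{ab}=\tfrac12\big(\|p_a-p_b\|^2-\|q_a-q_b\|^2\big),\qquad a,b\in V(G)\cup O.
\]
The rows of $Q$ indexed by $O$ vanish. Every $x\in\Dep(\bar v|_{V(G)})$ extends
uniquely to an affine dependency $\hat x$ of $p$ supported on $V(G)\cup O$, and
\begin{equation}\label{eq:norm}
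Q(x,x)=Q(\hat x,\hat x)=\Big\|\sum_a\hat x_aq_a\Big\|^2.
\end{equation}
If this number is zero, then
$(Q\hat x)_b=\frac12\sum_a\hat x_a(\|p_a\|^2-\|q_a\|^2)$ does not depend on
$b$. It vanishes for $b\in O$, so $Qx=Q\hat x=0$. Hence the restriction of $Q$
to $V(G)$ is admissible. By (D1) and \eqref{eq:norm}, $\hat x\in\Dep(q)$ for
every $x\in N$. This proves the claim.

Now take a reducing sequence for $(H,N(H,p))$ of length $\sd(H,p)$. Since $G$
is induced, the principal submatrices of the $\Omega_j$ on $V(G)$ lie in
$\Ss(G)$. By the claim they form, with the spaces $U_j\cap\R^{V(G)}$, a
reducing sequence for $(G,N)$. By (D3), $\sd(H,p)\ge T$.
\end{proof}

If $V(H)=V(G)\cup O$, a lift satisfying \eqref{eq:restrict} always exists. Take
the lift $\bar u$ given by (D2), placed in fresh directions, and put $u=v$ on
$O$ and $u_a=(v_a-\bar v_a)+\bar u_a$ on $V(G)$. We call this the \emph{cone
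lift}.

\subsection{Adding vertices}

Tanigawa \cite[Lemma 4.3]{Tan} enlarges a graph by placing the new vertices in
fresh directions. We need a version of this device that survives perturbation.

\begin{lemma}\label{lem:extend}
Let $V(H)=V_0\sqcup Z$, and let $u$ be a lift of $(H,v)$ such that
\begin{enumerate}
\item[\rm(a)] the vectors $u_z$, $z\in Z$, are linearly independent modulo
$\spn u(V_0)$;
\item[\rm(b)] for each $z\in Z$, the vectors $u_a$ at the neighbors $a\in V_0$
of $z$ are linearly independent.
\end{enumerate}
If $v'=v$ on $V_0$ and $v'$ is sufficiently close to $v$ on $Z$, then $(H,v')$
has a lift that equals $u$ on $V_0$ and all of whose dependencies vanish on
$Z$.
\end{lemma}

\begin{proof}
Let $W=\spn u(V_0)$ and write $u_z=s_z+r_z$ with $s_z\in W$ and $r_z\perp W$.
By (a), $\Gram(r)$ is positive definite. By (b), we can move $s_z$ slightly
within $W$ so that it has the required inner products with the neighbors of $z$
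in $V_0$. The conditions on the diagonal and on the edges inside $Z$ are then
restored by a small change of $\Gram(r)$. This matrix stays positive definite,
so it is the Gram matrix of independent vectors orthogonal to $W$.
\end{proof}

\section{Bounding singularity degree from below for generic frameworks}

\subsection{The graph $G_L$}

Fix an integer $L\ge2$. We use the \emph{letters}
\[
\ms_m\ (1\le m\le L^2+1),\qquad \mt_{r,j}\ (1\le r,j\le L),\qquad
\mh_r\ (1\le r\le L),\qquad \mg_m\ (1\le m\le L^2).
\]
The letters $\mh_r$ and $\mg_m$ are called \emph{hubs}. For each $j$, the
letters $\mt_{1,j},\dots,\mt_{L,j}$ have a common \emph{type}. Every other
letter has a type of its own. For $m=1,\dots,L^2$ in turn we list the following
$L+1$ words, called \emph{runs}:
\begin{equation}\label{eq:runs}
\begin{array}{l}
(\mh_r,\ \ms_m,\ \mt_{r,1},\dots,\mt_{r,L},\ \mh_{r+1})
\qquad\text{for } r=1,\dots,L-1,\\[2pt]
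(\mh_L,\ \ms_m,\ \mt_{L,1},\dots,\mt_{L,L},\ \mg_m),\\[2pt]
(\mg_m,\ \ms_m,\ \ms_{m+1},\ \mh_1).
\end{array}
\end{equation}
A run $(i_0,\dots,i_{n+1})$ has $n$ \emph{steps}. Its $j$th step has hub $i_0$
and \emph{target} $i_{j+1}$, and we also call $i_{j+1}$ a target of $i_0$. We
number all the steps consecutively as $\ell=1,\dots,T$, where
\[
T=L^4+L^3+2L^2,
\]
and we write $i(\ell)$ for the target of step $\ell$. In any formula about a
step $\ell$, it is understood that $\ell$ is the $j$th step of the run
$(i_0,\dots,i_{n+1})$, and that $h=i_0$ and $i=i(\ell)$.

The \emph{basic} vertices are two vertices for each type and one vertex
$\beta_i$ for each letter $i$. We write $\alpha_i,\alpha_i'$ for the two
vertices of the type of $i$, and $B$ for the set of basic vertices. The other
vertices are \emph{derived}. Each derived vertex $z$ has two earlier vertices
as \emph{parents}, and a \emph{relation} $x_z\in\R^V$ that depends on real
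parameters $\lambda_i,\lambda_i',\theta_h,\eta_\ell$:
\[
\begin{array}{l|l|l|l}
\text{one for each}& z&\text{parents}&x_z\\ \hline
\text{letter }i& o_i&\beta_i,\ \alpha_i& o_i-\beta_i-\lambda_i\alpha_i\\
\text{letter }i& \beta_i'&o_i,\ \alpha_i'& \beta_i'-o_i+\lambda_i'\alpha_i'\\
\text{hub }h& \gamma_h&\alpha_h,\ \beta_h& \gamma_h-\alpha_h-\theta_h\beta_h\\
\text{step }\ell& c_\ell&c_\ell^-,\ \beta_{i_j}&
c_\ell-c_\ell^--\theta_h\eta_\ell\beta_{i_j}
\end{array}
\]
Here $c_\ell^-=c_{\ell-1}$ if $j>1$, and $c_\ell^-=\alpha_h$ if $j=1$. We call
the $c_\ell$ \emph{step vertices} and abbreviate $x_{c_\ell}$ to $x_\ell$. Let
$\Delta_z$ be the set consisting of $z$ and its parents.

The graph $\widehat G$ contains the triangle on $\Delta_z$ for every derived
vertex $z$. For every step $\ell$ it also contains the edges
\begin{enumerate}
\item[(E1)] $c_\ell\beta_i$ and $c_\ell\beta_i'$;
\item[(E2)] $\gamma_h\beta_i$ and $\gamma_h\beta_i'$;
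\item[(E3)] $\beta_{i_l}\alpha_i$ and $\beta_{i_l}\alpha_i'$ for $0\le l\le j$.
\end{enumerate}
An edge that is listed several times is included once. Let $e_\ell$ be the edge
between the parents of $c_\ell$. Our graph is
\[
G_L=\widehat G-\{e_2,\dots,e_T\}.
\]

\begin{lemma}\label{lem:schedule}
The runs have the following properties.
\begin{enumerate}
\item[\rm(P1)] The letters of a run have distinct types, and only its first and
last letters are hubs. Distinct targets of one hub have distinct types.
\item[\rm(P2)] If $i$ is a target of $h$, then $\alpha_h\beta_i$ is not an edge
of $\widehat G$.
\item[\rm(P3)] The unordered pairs $\{i_1,i(\ell)\}$ of the $T$ steps are
distinct, and none of them consists of a hub and one of its targets.
\item[\rm(P4)] No two runs begin with the same two letters. If a run other than
the first begins with $(h',\ms_m)$, then the preceding run is the earliest run
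that contains $\ms_m$ and ends with $h'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The targets of $\mh_r$ are the $\mt_{r,j}$, together with $\mh_{r+1}$ if $r<L$
and with all the $\mg_m$ if $r=L$. The targets of $\mg_m$ are $\ms_{m+1}$ and
$\mh_1$. Now (P1) is read off from \eqref{eq:runs}.

If $\alpha_h\beta_i$ is an edge with $i\ne h$, then some run begins with
$(h,i)$, or contains $i$ and ends with $h$. For $h=\mh_1$ this makes $i$ an
$\ms$ or a $\mg$. For $h=\mh_r$ with $r>1$ it makes $i$ an $\ms$, a
$\mt_{r-1,j}$, or $\mh_{r-1}$. For $h=\mg_m$ it makes $i$ equal to $\ms_m$, a
$\mt_{L,j}$, or $\mh_L$. Since $L\ge2$, (P2) follows.

The pairs in (P3) join $\ms_m$ once to each $\mt_{r,j}$, each $\mh_r$, $\mg_m$
and $\ms_{m+1}$. The only pairs of a hub and its target that contain an $\ms$
are the $\{\mg_m,\ms_{m+1}\}$. This gives (P3).

The first part of (P4) is clear. If $h'\neq\mh_1$, the preceding run is the
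only run that contains $\ms_m$ and ends with $h'$. If $h'=\mh_1$, there are two
such runs: the preceding one, with hub $\mg_{m-1}$, and a later one, with hub
$\mg_m$.
\end{proof}

By (P1) and (P4), the edge $e_\ell$ lies in $\Delta_z$ only for $z=c_\ell$.

\begin{lemma}\label{lem:count}
The graph $G_L$ has $T+O(L^2)$ vertices and $3T+O(L^3)$ edges.
\end{lemma}

\begin{proof}
There are $O(L^2)$ letters, which gives the number of vertices. In $\widehat G$
exactly $4T$ edges meet a step vertex. Of these, we delete $e_\ell$ for every
step that is not the first of one of the $L^2(L+1)$ runs. The remaining
triangle edges and the edges (E2) number $O(L^3)$. In (E3) there are $2L$ types
of letters $\mt$ and $\mh$, and each accounts for $O(L^2)$ edges. Each of the
$O(L^2)$ letters $\ms$ and $\mg$ is a target in at most one run, and so
accounts for $O(L)$ edges.
\end{proof}

\subsection{The minimal face}

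The relations $x_z$ together with $B$ form a basis of $\R^V$. Let
$N=\spn\{x_z\}$, and write $\equiv$ for congruence modulo $N$. Any choice of
vectors $v_b\in\R^2$, $b\in B$, extends uniquely to $v:V\to\R^2$ with
$N\subseteq\Dep(v)$. Likewise, any symmetric matrix indexed by $B$ extends
uniquely to a symmetric matrix $Q$ indexed by $V$ with $QN=0$. We count the
$v_b$ among the parameters, and we define the \emph{reference point} by
\begin{gather*}
v_{\alpha_i}=v_{\alpha_i'}=(1,0),\qquad v_{\beta_i}=(0,1),\qquad
\lambda_i=\lambda_i'=1,\qquad\theta_h=0,\\
\eta_\ell=1\text{ if $\ell$ is the first step of its run},\qquad
\eta_\ell=0\text{ otherwise}.
\end{gather*}
We call the parameters \emph{good} if they are sufficiently close to the
reference point and all $\lambda_i,\lambda_i',\theta_h,\eta_\ell$ are nonzero.
At the reference point the two parents of each derived vertex have linearly
independent vectors, so the same holds for good parameters.

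Put
\[
w_i=\lambda_i\alpha_i-\lambda_i'\alpha_i',\qquad
y_\ell=\sum_{l=1}^j\eta_{\ell-j+l}\,\beta_{i_l}-\beta_h.
\]
Adding relations gives
\begin{align*}
\zeta_i&:=\beta_i'-\beta_i-w_i=x_{o_i}+x_{\beta_i'},\\
\xi_\ell&:=c_\ell-\gamma_h-\theta_hy_\ell
=x_{\ell-j+1}+\dots+x_\ell-x_{\gamma_h}.
\end{align*}
Expanding both sides, we obtain the identity
\begin{equation}\label{eq:phi}
\Phi_\ell:=(c_\ell-\gamma_h)\circ(\beta_i'-\beta_i)-\theta_h\,y_\ell\circ w_i
\ =\ \xi_\ell\circ(\beta_i'-\beta_i)+\theta_h\,y_\ell\circ\zeta_i.
\end{equation}
The first expression shows that $\Phi_\ell$ is supported on the edges
(E1)--(E3) of step $\ell$. The second shows that $\ip{\Phi_\ell}{Q}=0$ whenever
$Q\xi_\ell=Q\zeta_i=0$.

\begin{lemma}\label{lem:phi}
For good parameters and $\ell<T$, the matrix $\Phi_\ell$ is nonzero at
$e_{\ell+1}$ and zero at $e_m$ for all $m\ge\ell+2$.
\end{lemma}

\begin{proof}
Let $m\ge2$. If step $m$ is not the first of its run, then
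$e_m=c_{m-1}\beta_{i(m-1)}$. This edge occurs in $\Phi_{m-1}$ and in no other
$\Phi_\ell$. Otherwise $e_m=\alpha_{h'}\beta_{i'}$, where the run of $m$ begins
with $(h',i')$. By (P1), this edge occurs in $\Phi_\ell$ exactly when $\ell$ is
the last step of a run that contains $i'$ and ends with $h'$. By (P4), the
least such $\ell$ is $m-1$.
\end{proof}

\begin{lemma}\label{lem:forced}
For good parameters, $(G_L,v)$ and $N$ satisfy {\rm(D1)}.
\end{lemma}

\begin{proof}
Let $Q$ be admissible. If $z$ is not a step vertex, then $\Delta_z$ is a
triangle of $G_L$, so $Qx_z=0$. Also, $Q$ vanishes at $e_1$. Suppose that $Q$
vanishes at $e_1,\dots,e_\ell$. Then it vanishes on each of
$\Delta_{c_1},\dots,\Delta_{c_\ell}$, so $Qx_1=\dots=Qx_\ell=0$. Hence
$\ip{\Phi_\ell}{Q}=0$ by \eqref{eq:phi}. If $\ell<T$, then by
Lemma~\ref{lem:phi} this inner product is a nonzero multiple of the entry of
$Q$ at $e_{\ell+1}$. The lemma follows by induction.
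\end{proof}

We next show that nothing beyond $N$ is forced. Consider the following linear
functionals of a symmetric matrix $Q$ indexed by $B$:
\[
\begin{array}{lll}
\text{(R1)}& Q(a,b)&\text{for }a=b\in B,\text{ and for edges }ab\text{ of }
\widehat G\text{ inside }B;\\
\text{(R2)}& Q(\beta_i+\lambda_i\alpha_i,\ \alpha_i')&\text{for each letter }i;\\
\text{(R3)}& Q(\alpha_h+\theta_h\beta_h,\ \beta_i)&
\text{for each hub }h\text{ and each target }i\text{ of }h;\\
\text{(R4)}& Q(\alpha_h+\theta_h\beta_h,\ w_i)&\text{for the same pairs }(h,i);\\
\text{(R5)}& Q(y_\ell,\ \beta_{i(\ell)})&\text{for each step }\ell.
\end{array}
\]

\begin{lemma}\label{lem:lift}
For good parameters, the functionals {\rm(R1)--(R5)} are linearly independent,
and $(G_L,v)$ and $N$ satisfy {\rm(D2)}.
\end{lemma}

\begin{proof}
At the reference point, (R2)--(R5) become
\[
\underline{Q(\beta_i,\alpha_i')}+Q(\alpha_i,\alpha_i'),\quad
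\underline{Q(\alpha_h,\beta_i)},\quad
Q(\alpha_h,\alpha_i)-\underline{Q(\alpha_h,\alpha_i')},\quad
\underline{Q(\beta_{i_1},\beta_i)}-Q(\beta_h,\beta_i).
\]
An edge inside $B$ either has the form $\alpha_i\beta_i$, or joins a vertex
$\beta$ to a vertex $\alpha$ or $\alpha'$ of a different type. Therefore each
underlined entry occurs in no other functional. This follows from (P1) for
(R2) and (R4), from (P2) for (R3), and from (P3) for (R5). The functionals (R1)
are distinct entries. So all the functionals are independent at the reference
point, and hence near it.

For each type take fresh orthonormal vectors $f,f'$, and one more, $f_i$, for
each letter $i$ of that type. Assign
\[
\alpha_i\mapsto f,\qquad
\alpha_i'\mapsto\tfrac12f+\tfrac{\sqrt3}2f',\qquad
\beta_i\mapsto\tfrac1{\sqrt3}f'+\sqrt{\tfrac23}\,f_i.
\]
These are linearly independent unit vectors, so their Gram matrix $X_0$ is
positive definite. Let $Q_0=X_0-\Gram(v|_B)$ at the reference point. It has
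zero diagonal, and
\[
Q_0(\alpha_i,\beta_i)=0,\qquad Q_0(\beta_i,\alpha_i')=\tfrac12,\qquad
Q_0(\alpha_i,\alpha_i')=-\tfrac12.
\]
For two vertices of different types, the entry of $Q_0$ is $0$ if exactly one
of them is a $\beta$, and $-1$ otherwise. Hence (R1)--(R5) all vanish at $Q_0$.

The requirement that (R1)--(R5) vanish at $X-\Gram(v|_B)$ is a linear system in
$X$. It depends continuously on the parameters and has full row rank at the
reference point. So for good parameters it has a solution $X$ near $X_0$, and
$X$ is positive definite. Take independent vectors $u_b$, $b\in B$, with Gram
matrix $X$, and extend $u$ to $V$ by the relations. Then $\Dep(u)=N$.

It remains to check that $Q=\Gram(u)-\Gram(v)$ vanishes on the diagonal and on
the edges of $\widehat G$. We have $QN=0$. The entries inside $B$, including
(E3), are covered by (R1), and $o_i\alpha_i'$ is covered by (R2). Since
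$\beta_i'\equiv\beta_i+w_i$, the edges (E2) are covered by (R3) and (R4). For
(E1) we use $c_\ell\equiv\gamma_h+\theta_hy_\ell$, together with (E2), (R5) and
$Q(y_\ell,w_i)=0$, which follows from (E3). In particular $Q$ vanishes on the
edge between the parents of every derived vertex $z$. Modulo $N$, the vertex
$z$ is a combination of its parents. So by induction $Q$ vanishes on all of
$\Delta_z$, including the diagonal.
\end{proof}

\subsection{The length of a reducing sequence}

In this subsection the parameters are good and $K=N^\perp$. The independence in
Lemma~\ref{lem:lift} lets us list all matrices that could occur in a reducing
sequence.

\begin{lemma}\label{lem:structure}
If $\Omega\in\Ss(\widehat G)$ and $\Omega(K,K)=0$, then
\begin{equation}\label{eq:decomp}
\Omega=\sum_{\ell=1}^T\kappa_\ell\Phi_\ell+\sum_{z\text{ derived}}x_z\circ r_z
\end{equation}
for some scalars $\kappa_\ell$ and some vectors $r_z$ supported on $\Delta_z$.
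\end{lemma}

\begin{proof}
Go through the derived vertices, each one before its parents. At $z$, subtract
a matrix $x_z\circ r_z$ that clears the diagonal entry of $z$ and the two
entries joining $z$ to its parents. This is possible because $x_z$ has
coefficient $1$ at $z$. The only other entries that change are among the
parents of $z$, so the entries already cleared stay zero. Then subtract
multiples of the $\Phi_\ell$ to clear the entries $c_\ell\beta'_{i(\ell)}$.
This also leaves the cleared entries zero.

The remainder $\Omega'$ is supported on the positions in (R1) and on the edges
\[
o_i\alpha_i',\qquad\gamma_h\beta_i,\qquad\gamma_h\beta_i',\qquad
c_\ell\beta_{i(\ell)},
\]
where in the middle two $i$ is a target of $h$. For a matrix $Q$ with $QN=0$,
the entries at these four kinds of edges are (R2), (R3), (R3)${}+{}$(R4) and
(R3)${}+\theta_h$(R5). By Lemma~\ref{lem:lift} and $\theta_h\neq0$, the entries
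at all these positions are independent functionals of $Q$. On the other hand,
every term of \eqref{eq:decomp} vanishes on $K\times K$, so $\Omega'$ does too.
Thus $\ip{\Omega'}{Q}=0$ whenever $QN=0$, and we conclude that $\Omega'=0$.
\end{proof}

For $0\le t\le T$, let $K_t$ be the orthogonal complement of all the relations
other than $x_{t+1},\dots,x_T$. Then
$K_0\supsetneq K_1\supsetneq\dots\supsetneq K_T=K$.

\begin{lemma}\label{lem:onestep}
Let $0\le t<T$ and $\Omega\in\Ss(G_L)$. If $\Omega(K_t,K)=0$, then
$\Omega(K_{t+1},K_{t+1})=0$.
\end{lemma}

\begin{proof}
Write $\Omega$ as in \eqref{eq:decomp}, and fix $\ell>t$. Choose $f$ with
$\ip{f}{x_\ell}=1$ and orthogonal to all the other relations. Then $f\in K_t$.
By the second expression in \eqref{eq:phi}, for every $g\in K$,
\[
0=2\,\Omega(f,g)=\Big\langle r_{c_\ell}+\sum_m\kappa_mw_{i(m)},\ g\Big\rangle,
\]
where $m$ ranges over the steps $m\ge\ell$ in the run of $\ell$. So
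$r_{c_\ell}+\sum_m\kappa_mw_{i(m)}\equiv0$. Modulo $N$, the vector $r_{c_\ell}$
is a combination of $\alpha_h$ and vertices $\beta$. By (P1), the basic
vertices $\alpha'_{i(m)}$ are distinct. Comparing their coefficients gives
$\kappa_m=0$ for all these $m$. Then $r_{c_\ell}\in N$. As the parents of
$c_\ell$ are independent modulo $N$, we get $r_{c_\ell}=\mu_\ell x_\ell$ for a
scalar $\mu_\ell$. Therefore
\[
\Omega=\sum_{\ell\le t}\kappa_\ell\Phi_\ell
+\sum_{z\notin\{c_{t+1},\dots,c_T\}}x_z\circ r_z
+\sum_{\ell>t}\mu_\ell\,x_\ell\circ x_\ell.
\]
Let $\ell\ge t+2$. Then $e_\ell$ is not an edge of $G_L$, so $\Omega$ vanishes
there. The first sum vanishes at $e_\ell$ by Lemma~\ref{lem:phi}. Since
$e_\ell$ lies in no $\Delta_z$ with $z\ne c_\ell$, the entry of $\Omega$ at
$e_\ell$ is $\mu_\ell\theta_h\eta_\ell$. Hence $\mu_\ell=0$. Every remaining
term vanishes on $K_{t+1}\times K_{t+1}$.
\end{proof}

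\begin{proposition}\label{prop:deep}
There is a nonempty open set of configurations $v:V(G_L)\to\R^2$ for which
$(G_L,v)$ is $T$-deep.
\end{proposition}

\begin{proof}
Take good parameters. Lemmas~\ref{lem:forced} and~\ref{lem:lift} give (D1) and
(D2). Suppose there is a reducing sequence of length $s<T$. We show by
induction that $U_t\supseteq K_t$ for $t\le s$. This is clear for $t=0$. For
$t<s$, the matrix $\Omega_{t+1}$ is PSD on $U_t$ and its quadratic form
vanishes on $K\subseteq U_{t+1}$. So $\Omega_{t+1}(U_t,K)=0$, and
Lemma~\ref{lem:onestep} gives $U_{t+1}\supseteq K_{t+1}$. We obtain
$K=U_s\supseteq K_s$, a contradiction. This proves (D3).

Let $v'$ be close to $v$. The parents of each derived vertex have independent
vectors. So we can rescale the derived vectors of $v'$, one after another, to
make them satisfy the relations for parameters close to those of $v$. These
parameters are good, and rescaling preserves being $T$-deep.
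\end{proof}

\subsection{Laman graphs and maximal planar graphs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first enlarge $G_L$ so that it has a Hamiltonian path. The step vertices of
each run form a path in $G_L$. Regarding every other vertex as a path by
itself, we cover $G_L$ by $O(L^3)$ disjoint paths. Join the end $y$ of each
path to the beginning $y'$ of the next by a path $y,z,z',y'$ through two new
vertices. By Lemma~\ref{lem:count}, the result is a Hamiltonian path plus
\[
k_L=2T+O(L^3)=2L^4+O(L^3)
\]
edges. Given a large $k$, let $L$ be largest with $k_L\le k$. Since
$k<k_{L+1}$, we have $T\ge k/2-Ck^{3/4}$ for an absolute constant $C$. Continue
the Hamiltonian path through new vertices $z_1,\dots,z_{k-k_L+3}$, and add all
the chords $z_jz_{j+3}$. We obtain a graph that is a path plus exactly $k$
edges. Let $H$ be its join with a clique $O$ on $d-1$ vertices.

The join of $O$ with a path is built from $K_d$ by repeatedly adding a vertex
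of degree $d$. So it is generically minimally rigid in $\R^d$. For $d=2$ it is
a Laman graph. For $d=3$ it is a stacked triangulation, and hence maximal
planar. Thus $H$ has the required form.

Choose a generic $v:O\cup V(G_L)\to\R^{d+1}$ whose projection $\bar v$ onto the
plane $v(O)^\perp$ lies in the open set of Proposition~\ref{prop:deep}. Let $u$
be the cone lift. We extend $v$ and $u$ to the new vertices.

For a path $y,z,z',y'$, let $v_z$ and $v_{z'}$ be unit vectors of $v(O)^\perp$
that are orthogonal to $\bar v_y$ and $\bar v_{y'}$, respectively. They are
independent by genericity. Let $u_z,u_{z'}$ be an isometric copy of them in a
fresh plane. Let the $v_{z_j}$ alternate between two orthonormal vectors of
$v(O)^\perp$, with $v_{z_1}$ orthogonal to the vector at the preceding vertex
of the Hamiltonian path. Let the $u_{z_j}$ be fresh orthonormal vectors.

Then $u$ is a lift of $(H,v)$, and Lemma~\ref{lem:extend} applies with
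$V_0=O\cup V(G_L)$. So we can move the new vectors to make $v$ generic while
keeping \eqref{eq:restrict}. Lemma~\ref{lem:transfer} gives $\gsd_d(H)\ge T$.
For the finitely many small $k$, we enlarge $C$ so that the bound is trivial
and take the join of $O$ with any path plus $k$ edges.
\end{proof}

\begin{remark}
For fixed $H$, the set $\{p:\sd(H,p)\ge T\}$ is semialgebraic over
$\mathbb{Q}$. It contains a generic point, so it contains an open set. A bar
framework is also a tensegrity with no cables or struts. Hence the same
examples show that the bound $k$ for generic tensegrities in
\cite[Section 5]{WW} can be improved by at most a factor $2+o(1)$.
\end{remark}

\section{Hardness of bounding singularity degree}

We now attach $G_L$ to an encoding of a hard problem. If the instance has no
solution, every generic framework becomes universally rigid. If it has a
solution, the attachment can be placed so that it leaves $G_L$ undisturbed.
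Throughout this section $d\ge2$ is fixed.

\subsection{Order types}

A \emph{sign map} on $[n]=\{1,\dots,n\}$, $n\ge4$, is an alternating map $\chi$
from ordered triples of distinct elements to $\{\pm1\}$. It is
\emph{realizable} if $\chi(a,b,c)=\sign\det(v_a,v_b,v_c)$ for some
$v_1,\dots,v_n\in\R^3$.

\begin{theorem}[{Mn\"ev \cite{Mnev}, Shor \cite{Shor}; see
\cite[Sections 8.6 and 8.7]{OM}}]\label{thm:mnev}
It is $\exists\R$-hard to decide whether a sign map is realizable, already for
the sign maps of uniform oriented matroids of rank three.
\end{theorem}

For $\rho\in[n]$ and an ordered triple $A=(a,b,c)$ of distinct elements other
than $\rho$, put
\[
\chi_\rho(A)=\chi(\rho,a,b)\,\chi(\rho,b,c)\,\chi(\rho,c,a).
\]
A \emph{test} of $\chi$ is a triple $(\rho,A,A')$ with
$\chi_\rho(A)=\chi_\rho(A')$. A sign map $\chi'$ \emph{passes} this test if
$\chi'_\rho(A)=\chi'_\rho(A')$.

\begin{lemma}\label{lem:tests}
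If a realizable sign map $\chi'$ passes all tests of $\chi$, then $\chi$ is
realizable.
\end{lemma}

\begin{proof}
Exchanging two entries of $A$ changes the sign of both $\chi_\rho(A)$ and
$\chi'_\rho(A)$. Hence $\chi'_\rho=\kappa_\rho\chi_\rho$ for some sign
$\kappa_\rho$. The product $\delta=\chi\chi'$ is symmetric, and
$\kappa_\rho=\delta(\rho,a,b)\delta(\rho,b,c)\delta(\rho,c,a)$. Apply this
formula to $\kappa_a,\kappa_b,\kappa_c$ inside a set $\{\rho,a,b,c\}$ and
multiply. We get $\delta(a,b,c)=\kappa_a\kappa_b\kappa_c$. So if the vectors
$v_a$ realize $\chi'$, then the vectors $\kappa_av_a$ realize $\chi$.
\end{proof}

The \emph{orientation} of three pairwise independent vectors
$y_1,y_2,y_3\in\R^2$ is the sign of
$\det(y_1,y_2)\det(y_2,y_3)\det(y_3,y_1)$. It depends only on the three lines,
and an invertible linear map multiplies it by the sign of its determinant. Let
$J$ be the rotation of $\R^2$ by $\pi/2$. The next lemma describes two
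collinear triangles joined by a matching. The universal rigidity of this
framework is analyzed in \cite{CCGNT}; we need only the following fact.

\begin{lemma}\label{lem:prism}
Let $(y_j)$ and $(z_j)$ be two triples of pairwise independent vectors in
$\R^2$. Let $M\ne0$ satisfy $M+M^T\preceq0$ and $y_j^TMz_j=0$ for $j=1,2,3$.
Then the two triples have the same orientation.
\end{lemma}

\begin{proof}
A bilinear form of rank one vanishes on at most two of the three pairs, so $M$
is invertible. The determinant of a $2\times2$ matrix is the sum of the
determinants of its symmetric and skew parts, so $\det M>0$. Each $z_j$ is a
nonzero multiple of $JM^Ty_j$, and the claim follows.
\end{proof}

\subsection{The reduction}

Given $\chi$ and $L\ge n^3$, we build a graph $H_0$ as follows. Start with a
clique $R$ on $[n]\sqcup O_0$, where $|O_0|=d-2$, and put
$O_\rho=O_0\cup\{\rho\}$. Add a copy of $G_L$, completely joined to $O_1$. For
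each test $(\rho,A,A')$ add three new ordered triangles $A^1,A^2,A^3$,
completely joined to $O_\rho$. Put $A^0=A$ and $A^4=A'$. For $i=1,\dots,4$ and
$j=1,2,3$, join the $j$th vertex of $A^{i-1}$ to the $j$th vertex of $A^i$. For
each such $i$ we call
\[
D=O_\rho\cup\{\text{first vertex of }A^{i-1},\ \text{second vertex of }A^i\}
\]
a \emph{trigger}. It has $d+1$ vertices.

A \emph{layer} is a set of $d+1$ new, pairwise nonadjacent vertices. We obtain
$H$ from $H_0$ by adding
\begin{itemize}
\item a central layer $Z_0$;
\item for each trigger $D$, two layers $Z_D,Z_D'$, with all edges between
consecutive sets in the list $D,Z_D,Z_D',Z_0$;
\item for each vertex $a$ of $H_0$ that is not a step vertex, a layer $Z_a$
completely joined to $a$ and to $Z_0$.
\end{itemize}
The layers spread universal rigidity from one small set to the whole graph.
This idea is used on the line by Dantas e Moura, Jord\'an and Silverman
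\cite{DJS}.

\begin{lemma}\label{lem:excess}
The graph $H$ has excess $k=2T+O(L^3)$ in $\R^d$, where the implied constant
depends only on $d$.
\end{lemma}

\begin{proof}
List the vertices in the following order: $R$, the triangles $A^1,A^2,A^3$ of
each test, the $Z_D$, the $Z_D'$, $Z_0$, the $Z_a$, the vertices of $G_L$ that
are not step vertices, and $c_1,\dots,c_T$. The first $d$ vertices form a
clique, and every later vertex has at least $d$ earlier neighbors. So $H$ has a
spanning minimally rigid subgraph, and
$k=|E(H)|-d|V(H)|+\binom{d+1}2$. There are at most $n^7\le L^3$ tests. By
Lemma~\ref{lem:count}, $H$ has $T+O(L^3)$ vertices and $(d+2)T+O(L^3)$ edges.
\end{proof}

\begin{proposition}\label{prop:no}
If $\chi$ is not realizable, then $\sd(H,p)=1$ for every generic
$p:V(H)\to\R^d$.
\end{proposition}

\begin{proof}
Put $v_a=(p_a,1)$ and $\chi'(a,b,c)=\sign\det(v(O_0),v_a,v_b,v_c)$. This sign
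map is realized in $\R^{d+1}/\spn v(O_0)$. By Lemma~\ref{lem:tests} it fails
some test $(\rho,A,A')$.

Let $(H,q)$ be equivalent to $(H,p)$. We may assume that $p_\rho=0$ and that
$q=p$ on $O_\rho$. The space $W=\spn p(O_\rho)$ has dimension $d-2$. Let
$\bar p$ be the projection of $p$ onto the plane $W^\perp\cap\R^d\cong\R^2$.
The determinant $\det(v(O_0),v_\rho,v_a,v_b)$ is a fixed nonzero multiple of
$\det(\bar p_a,\bar p_b)$. Hence $\bar p(A^0)$ and $\bar p(A^4)$ have opposite
orientations. So $\bar p(A^{i-1})$ and $\bar p(A^i)$ have opposite orientations
for some $i$.

Each set $O_\rho\cup A^l$ is a clique. So there is an isometric linear
embedding $\Gamma_l$ of $\R^2$ into $W^\perp$ such that
$q_a=(p_a-\bar p_a)+\Gamma_l\bar p_a$ for $a\in A^l$. The matrix
$M=\Gamma_{i-1}^T\Gamma_i-I$ satisfies $M+M^T\preceq0$, and
\[
\|p_a-p_b\|^2-\|q_a-q_b\|^2=2\,\bar p_a^TM\bar p_b
\qquad(a\in A^{i-1},\ b\in A^i).
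\]
This vanishes on the three matching edges, so $M=0$ by Lemma~\ref{lem:prism}.
Therefore $q$ is congruent to $p$ on the corresponding trigger $D$, and we may
assume that $q=p$ on $D$.

We now use trilateration; see, e.g., \cite{ZSY}. If $q=p$ at $d+1$ neighbors of
a vertex $z$, then $q_z=p_z$. Indeed, the differences of the $d+1$ distance
equations show that $q_z$ projects to $p_z$ in $\R^d$, and any one of the
equations then shows that the normal component is zero. We apply this in turn
to $Z_D$, $Z_D'$, $Z_0$, all the other layers, and all vertices of $H_0$ that
are not step vertices. Finally we apply it to $c_1,\dots,c_T$, each of which is
adjacent to its two parents and to $O_1$. Thus $q=p$. So $(H,p)$ is universally
rigid, and Theorem~\ref{thm:gt} applies.
\end{proof}

\begin{proposition}\label{prop:yes}
If $\chi$ is realizable, then $\gsd_d(H)\ge T$.
\end{proposition}

\begin{proof}
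We construct a generic $v:V(H)\to\R^{d+1}$ and a lift $u$ to which
Lemma~\ref{lem:transfer} applies. On $R$, choose $v$ generic with
$\sign\det(v(O_0),v_a,v_b,v_c)=\chi(a,b,c)$, and put $u=v$.

\emph{The tests.} Fix a test $(\rho,A,A')$, and let $\bar v$ denote projection
onto the plane $v(O_\rho)^\perp\cong\R^2$. The triples $\bar v(A)$ and
$\bar v(A')$ have the same orientation. So some linear map $S$ with $\det S>0$
takes the three lines of the first to those of the second. By the polar
decomposition, $\pm S=\Theta_\varphi P$, where $P$ is positive definite and
$\Theta_\varphi$ is the rotation by an angle $|\varphi|\le\pi/2$. For small
$\delta>0$, both $P_1=\Theta_{\delta\varphi}P$ and
$P_3=\Theta_{(1-\delta)\varphi}$ have positive definite symmetric part, and
$P_3P_1=\pm S$. Put
\[
M_1=-\epsilon P_1^T,\qquad M_3=-\epsilon P_3^T,\qquad M_2=M_4=-I,
\]
with $\epsilon>0$ so small that $I+M_1$ and $I+M_3$ have operator norm less
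than one. Choose the nine new vectors so that
$\bar v(A^i)=JM_i^T\bar v(A^{i-1})$ for $i=1,2,3$. The product
$(JM_4^T)\cdots(JM_1^T)=\epsilon^2P_3P_1$ is a multiple of $S$. Hence
\begin{equation}\label{eq:match}
\bar v_a^TM_i\bar v_b=0\quad\text{for all matched }a\in A^{i-1},\ b\in A^i,
\qquad i=1,\dots,4.
\end{equation}
The matrix
\[
Y=\begin{pmatrix}
I&I+M_1&0&(I+M_4)^T\\
(I+M_1)^T&I&I+M_2&0\\
0&(I+M_2)^T&I&I+M_3\\
I+M_4&0&(I+M_3)^T&I
\end{pmatrix}
\]
is positive definite, because $I+M_2=I+M_4=0$. For each $i$, \eqref{eq:match}
consists of three independent linear equations in $M_i$. So we can move the
nine new vectors slightly to make them generic, and adjust the $M_i$ slightly
to keep \eqref{eq:match}. The $M_i$ stay invertible and $Y$ stays positive
definite.

Write $Y=(\Gamma_i^T\Gamma_l)_{0\le i,l\le3}$, where $\Gamma_0$ is the
inclusion of the plane $v(O_\rho)^\perp$, and $\Gamma_1,\Gamma_2,\Gamma_3$ map
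into the sum of this plane and six fresh directions. Put
$u_a=(v_a-\bar v_a)+\Gamma_i\bar v_a$ for $a\in A^i$, $i=1,2,3$. By
\eqref{eq:match}, this is a lift on all the edges of the test.

Let $D=O_\rho\cup\{a,b\}$ be one of its triggers. The vectors $u(D)$ are
independent, since $Y$ is positive definite. As $M_i$ is invertible and $b$ is
not the vertex matched to $a$,
\begin{equation}\label{eq:open}
\ip{u_a}{u_b}-\ip{v_a}{v_b}=\bar v_a^TM_i\bar v_b\ne0.
\end{equation}

\emph{The graph $G_L$.} Extend $v$ generically to $G_L$ so that its projection
onto $v(O_1)^\perp$ lies in the open set of Proposition~\ref{prop:deep}, and
use the cone lift there. We now have a lift of $(H_0,v)$. Projecting a
dependency onto the fresh directions of the cone lift shows that
\eqref{eq:restrict} holds.

\emph{The layers.} For a trigger $D$, let $\Lambda:\R^{d+1}\to\spn u(D)$ be the
linear map with $\Lambda v_a=u_a$ for $a\in D$. By \eqref{eq:open}, the matrix
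$\Gram(u|_D)-\Gram(v|_D)$ is nonzero with zero diagonal. So it has a positive
eigenvalue, and $\|\Lambda\|>1$. Choose $\sigma_D\in\spn u(D)$ with
$\|\sigma_D\|<1$ such that $\tau_D=\Lambda^T\sigma_D$ is a unit vector. Then
$\ip{\sigma_D}{u_a}=\ip{\tau_D}{v_a}$ for all $a\in D$.

Fix a unit vector $\tau_0\in\R^{d+1}$. Give each layer vertex $z$ its own fresh
unit vector $f_z$, and define
\[
\begin{array}{l|l|l}
z\in& v_z&u_z\\ \hline
Z_0&\tau_0&f_z\\
Z_a&\text{a unit vector orthogonal to }\tau_0\text{ and }v_a&f_z\\
Z_D'&\text{a unit vector orthogonal to }\tau_0\text{ and }\tau_D&f_z\\
Z_D&\tau_D&\sigma_D+\sqrt{1-\|\sigma_D\|^2}\,f_z
\end{array}
\]
These choices are possible because $d+1\ge3$. On the edges between $D$ and
$Z_D$, the inner products of $u$ and $v$ agree by the choice of $\sigma_D$. On
every other new edge both are zero. So $u$ is a lift of $(H,v)$, and
Lemma~\ref{lem:extend} applies with $V_0=V(H_0)$. We may therefore make $v$
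generic while keeping \eqref{eq:restrict}. Lemma~\ref{lem:transfer}, with
$G=G_L$ and $O=O_1$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}]
Take $L=\max\{n^3,L_0\}$ for a large constant $L_0$. Then $H$ is computed from
$\chi$ in polynomial time. By Lemma~\ref{lem:excess},
$T\ge k/2-C_dk^{3/4}\ge2$ for a suitable $C_d$. Theorem~\ref{thm:hard} follows
from Theorem~\ref{thm:mnev} and Propositions~\ref{prop:no} and~\ref{prop:yes}.

Suppose that only finitely many graphs have the property in
Corollary~\ref{cor:hard}. Take $L_0$ so large that $H$ is never one of them and
$T\ge(1/2-\epsilon)k$. Then $\chi$ is realizable if and only if
$F(H)\ge(1/2-\epsilon)k$. This decides an NP-hard problem in polynomial time.
\end{proof}

\section{Conclusion}

Together with Theorem~\ref{thm:ww}, our construction places the largest
singularity degree of a generic framework between $k/2-O(k^{3/4})$ and $k$,
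both for Laman graphs plus $k$ edges in $\R^2$ and for maximal planar graphs
plus $k$ edges in $\R^3$. For graphs of excess $k$ in any fixed dimension
$d\ge2$, it is $\exists\R$-hard to separate those that reach this lower bound
from those whose generic frameworks all have singularity degree one.

We have not determined the optimal constant between $1/2$ and $1$. In our
graphs each step costs two units of excess, one for the new triangle and one
for the edge $c_\ell\beta'_{i(\ell)}$ that leads to the next step. We do not
know whether the second unit can be avoided. Our examples are large, so they
say nothing about a Laman graph plus two edges, the case singled out in
\cite{WW}. Finally, for $d=3$ we proved hardness for general graphs of excess
$k$, and it remains to decide whether it persists for maximal planar graphs
plus $k$ edges.

\end{document}
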